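# Equivariant Noise under a Seed Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion bridge commutes with rotations and flips of its input, seed by seed, only if its noise transforms with the input. Lu, Szabados and Yu arrange this by aligning the noise with the input, which makes the sampler discontinuous. This paper shows that continuity can be restored, without changing the sampled distribution, by drawing additional Gaussians, and determines how many. For $n$ steps on $d$-dimensional images and a group of even order, the optimal seed dimension is $nd+(1-2^{-r})d$, up to an error $O_r(\log nd)$, under a mild condition on the pixel grid. Here $r$ is the 2-rank of the group. The surplus is half an image for flips or quarter turns and three quarters of an image for the dihedral group, and it is paid once for the whole trajectory. The lower bound holds for nonlinear samplers that have full rank in the seed or admit continuous noise inversion. It rests on a new Borsuk–Ulam theorem for elementary abelian 2-groups. For flips and one step, we express the optimum exactly through the immersion dimension of a real projective space.

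## 1 INTRODUCTION

Diffusion bridges are widely used for denoising and for translating between imaging modalities. When an image has no preferred orientation, as with a tissue slide, rotating the input should only rotate the output. For a stochastic sampler, the strongest form of this requirement is that it hold for each fixed seed, although the sampler is not told which rotation was applied.

Lu et al. (2025) observe that an equivariant drift does not achieve this by itself: the injected noise must also be equivariant. They draw the usual Gaussians and apply a group element that matches a feature of the noise to a feature of the input. This needs no extra randomness. However, the chosen element jumps as the input varies, so two almost identical images can receive very different noise.

One might hope to remove the jumps by replacing the group element with an orthogonal matrix, or an invertible network, that depends continuously on the input. We show that this is impossible for all large images, but becomes possible with a longer seed. This leads to our question:

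> How many Gaussians does a continuous, seed-by-seed equivariant sampler need?

We answer it up to a logarithmic term for groups of even order, including every group used by Lu et al. (2025). The answer depends on the group only through its largest subgroup of the form $(\mathbb Z/2)^r$. For example, the $4096$ periodic translations of a $64\times64$ grid cost the same, to leading order, as the eight symmetries of the square. Sec 4 states the result, and Sec 5 applies it to diffusion samplers. All proofs are in Appx A.

## 2 RELATED WORK

Bloem-Reddy and Teh (2020) show that an equivariant conditional law can be written as an equivariant function of the input and an independent seed, when inputs have no self-symmetry. Lawrence et al. (2025) treat self-symmetric inputs by randomized canonicalization. These representations are only measurable, so the seed dimension plays no role in them. Dym et al. (2024) prove that continuous canonicalization is impossible for many group actions. Their obstruction explains the jumps of aligned noise, but it does not cover general transformations of the seed.

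Our lower bound continues the study of maps out of products of spheres that arose from the immersion problem for projective spaces; see Farber et al. (2003) for an account. Astey (1980) and Davis (1984) obtained strong bounds from complex cobordism and Brown–Peterson theory. Their results concern our case $r=1$, which cannot yield a surplus above $d/2$. Song and Wilson (1990) extended the method to products of projective spaces, under divisibility conditions on the dimensions. For $r\ge2$ we need twisted towers of projective bundles. Crabb (2022) derives Borsuk–Ulam theorems from such towers using mod 2 cohomology. That is insufficient here, because the relevant Stiefel–Whitney classes vanish when $d$ is a power of two.

To our knowledge, the seed dimension of equivariant samplers has not been studied before. The bound for these towers (Prop 4) and the matching upper bound for all groups of even order also appear to be new.

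## 3 PRELIMINARY

### 3.1 Diffusion Samplers and Group Actions

Let $G$ be a group of permutations of the coordinates of $W=\mathbb R^d$. Its *2-rank* $r$ is the largest integer such that $G$ has a subgroup isomorphic to $(\mathbb Z/2)^r$. We write $W^H$ for the subspace fixed by a subgroup $H$.

A discretized bridge with input $y$ takes $n$ steps
$$x_n=y,\qquad x_{i-1}=f_i(x_i,y)+g_i\,\epsilon_i,\tag{1}$$
where $g_i>0$ and the $\epsilon_i$ are independent standard Gaussian vectors. We assume that each $f_i$ is continuous and that $f_i(\kappa x,\kappa y)=\kappa f_i(x,y)$ for $\kappa\in G$. Weight tying or frame averaging ensures the latter (Lu et al., 2025). Both the noise sequence and the trajectory lie in
$$V=W^n,\qquad m=\dim V=nd.$$

If $\kappa y=y$ for some $\kappa\neq1$, then equivariant noise at $y$ is fixed by $\kappa$ and cannot be standard Gaussian. Inputs therefore range over the open set $Y\subset W$ of points with trivial stabilizer, whose complement has measure zero.

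### 3.2 Equivariant Samplers and Their Seeds

An *equivariant sampler* with seed dimension $M$ is a continuous map $F:Y\times\mathbb R^M\to V$ satisfying
$$F(\kappa y,z)=\kappa F(y,z)\qquad\text{for all }\kappa,\ y,\ z.$$
The seed $z\sim\mathcal N(0,I_M)$ is not transformed.

A continuous map can inflate a seed through a space-filling curve, so counting dimensions requires a further condition. We call $F$ *nondegenerate* if it has at least one of the following properties.

- **Full rank.** For some seed $z_0$, the Jacobian $J(y)=D_zF(y,z_0)$ exists, is continuous in $y$, and has rank $m$ throughout $Y$.
- **Noise inversion.** There is a continuous $Z:Y\times V\to\mathbb R^M$ with $F(y,Z(y,x))=x$ and $Z(\kappa y,\kappa x)=Z(y,x)$.

An *equivariant white noise* is a sampler $\epsilon(y)=Q(y)z$, where $Q:Y\to\mathbb R^{m\times M}$ is smooth and
$$Q(y)Q(y)^\top=I_m,\qquad Q(\kappa y)=\kappa Q(y).\tag{2}$$
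It is exactly standard Gaussian at every input, and it has both properties above. Let $M^*$ denote the least $M$ for which one exists.

**Lemma 1.** *An equivariant white noise with seed dimension $M$ exists if and only if there is a continuous $J:Y\to\mathbb R^{m\times M}$ of rank $m$ with $J(\kappa y)=\kappa J(y)$. Hence $M^*$ is also the least seed dimension of a full-rank sampler.*

## 4 THE OPTIMAL SEED DIMENSION

The lower bound uses the following condition on the grid.

**Assumption 1.** Some subgroup $E\cong(\mathbb Z/2)^r$ of $G$ permutes the coordinates freely and is the stabilizer of a point $y_0\in W$.

The second requirement holds whenever some coordinate has trivial stabilizer in $G$: take $y_0$ to be the indicator of its $E$-orbit. Our main result is as follows.

**Proposition 1.** *Let $G$ have even order and 2-rank $r$, and put $\theta=(1-2^{-r})d$.*

1. *We have $M^*\le nd+\theta+3$. If $G$ is a 2-group, then $M^*\le nd+\theta$.*
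2. *Under Assumption 1, every nondegenerate equivariant sampler satisfies*
$$M\ \ge\ nd+\theta-C_r\log(nd),$$
*where $C_r$ depends only on $r$.*

On a square grid of even side at least $4$, with any number of channels, Assumption 1 holds for each group below.

| Group | Generators of $E$ | $M^*$ up to $O(\log nd)$ |
|---|---|---|
| Flip | the flip | $(n+\frac12)d$ |
| $C_4$ | the half turn | $(n+\frac12)d$ |
| $D_4$ | horizontal and vertical flips | $(n+\frac34)d$ |
| Periodic translations | two half-period shifts | $(n+\frac34)d$ |

The constants in the proof are explicit. For $D_4$ acting on $64\times64\times3$ images, one noise image has $12{,}288$ entries, while
$$19{,}561\le M^*\le21{,}504.$$

To see where $\theta$ comes from, start at the symmetric image $y_0$. There are $d-\dim W^E=\theta$ directions that break its symmetry. As the input moves around $y_0$ in these directions, the noise must follow it, and the proposition says that almost every direction costs one Gaussian. The upper bound shows that larger stabilizers add nothing to this cost.

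For flips, the optimum has an exact description. Let $\operatorname{imm}(\mathbb{RP}^j)$ be the least dimension of a Euclidean space in which $\mathbb{RP}^j$ immerses.

**Proposition 2.** *Let $G=\{1,\kappa\}$, let $n=1$, and let $k$ be the dimension of the $(-1)$-eigenspace of $\kappa$. If $k\in\{1,2,4,8\}$, then $M^*=d$. Otherwise*
$$M^*=d+\operatorname{imm}(\mathbb{RP}^{k-1})-(k-1)>d.$$

Computing $M^*$ exactly for all image sizes would therefore solve the immersion problem for real projective spaces.

## 5 CONTINUOUS EQUIVARIANT MODELS

### 5.1 Trajectories and Conditional Flows

The first part of Prop 1 removes the jumps of aligned noise. The second part rules out any such repair with the usual number of Gaussians, and in that case nondegeneracy follows from simpler hypotheses.

**Proposition 3.** *Let $G$ have even order.*

1. *The recursion (1) can be driven by at most $nd+\theta+3$ Gaussians so that its trajectory is continuous and equivariant in $y\in Y$ for every seed, and has its original law for every $y\in Y$.*
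2. *Suppose that Assumption 1 holds and $\theta>C_r\log(nd)$. Let $F$ be an equivariant sampler with $M=nd$. Then $F(y,\cdot)$ fails to be bijective for some $y$. If $F$ is $C^1$, then for some $y$ its output has no locally bounded density.*

With $n=1$, the second part applies to conditional normalizing flows and to probability flow ODEs started from one noise image.

### 5.2 Explicit Noise for Flips

Split $W=W_+\oplus W_-$ and $V=V_+\oplus V_-$ into the eigenspaces of the flip, and choose orthonormal bases. Let $k=\dim W_-$, and let $(y_1,\dots,y_k)\ne0$ be the coordinates of the antisymmetric part of $y$. Define an $nk\times(nk+k-1)$ matrix $T(y)$ by
$$(T(y)z)_i=\sum_{j=1}^k y_j\,z_{i+j-1}.$$
Its transpose is multiplication by a nonzero polynomial, the classical example of a nonsingular bilinear map. So $T(y)$ has full row rank, and $T(\kappa y)=-T(y)$. Consequently,
$$Q(y)=I_{V_+}\oplus\big(T(y)T(y)^\top\big)^{-1/2}T(y)$$
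satisfies (2) with $M=nd+k-1$. In words, we filter a longer seed with the antisymmetric part of the input and whiten the result. When $k=d/2$, Prop 1 shows that this is optimal up to $O(\log nd)$.

The logarithmic dependence on $n$ cannot be removed. If $n=2^k$, tensor products of real Pauli matrices give $k$ anticommuting symmetric orthogonal matrices $S_j$ of size $nk$. Then $I_{V_+}\oplus\sum_j y_jS_j/(\sum_jy_j^2)^{1/2}$ satisfies (2) with $M=nd$.

## 6 DISCUSSION

We determined the amount of Gaussian noise needed to make a diffusion trajectory both continuous and equivariant for each seed. For groups of even order, the surplus over the usual budget is a fraction $1-2^{-r}$ of one image, up to a logarithmic term. Linear noise attains this value, and nondegenerate nonlinear samplers cannot improve on it. Appx B lists the limitations and the cases left open.

## A DERIVATION DETAILS

Appx A.1 states the two main results that we import, and Appx A.2 proves the upper bound. Appx A.3 and A.4 prepare the Borsuk–Ulam theorem, from which Appx A.5 derives the lower bound. Appx A.6 proves Props 2 and 3.

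### A.1 Two Known Results

For a fibration over $B$ with fibre $\Phi$, let $\mathcal E$ be the associated family of spectra with fibre $\Sigma^\infty S\Phi$, where $S$ denotes unreduced suspension. Let $\mathcal H(B)$ be the abelian group of homotopy classes of sections of $\mathcal E$. The *stable cohomotopy Euler class* of the fibration is an element of $\mathcal H(B)$, natural under pullback.

**Fact 1** (Klein and Williams, 2007, Sec 3, following Becker and Larmore). *The Euler class vanishes if the fibration has a section. The converse holds if $\Phi$ is $(e-1)$-connected and $B$ has the homotopy type of a finite complex of dimension at most $2e-1$.*

Let $BP$ be Brown–Peterson theory at the prime $2$, with coefficient ring $\mathbb Z_{(2)}[v_1,v_2,\dots]$ and formal group law $\boxplus$. The series $[2](\tau)=\tau\boxplus\tau$ has linear coefficient $2$. Its coefficient of $\tau^{2^q}$ is congruent to $v_q$ modulo $(2,v_1,\dots,v_{q-1})$. Let $\gamma_q\in BP_q(B(\mathbb Z/2)^q)$ be the class of the torus $(\mathbb{RP}^1)^q\subset(\mathbb{RP}^\infty)^q$.

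**Fact 2** (the Conner–Floyd conjecture; Ravenel and Wilson, 1980; for the prime $2$, Mitchell, 1984, and Johnson and Wilson, 1985, Appendix). *The annihilator of $\gamma_q$ in the coefficient ring is $(2,v_1,\dots,v_{q-1})$.*

### A.2 The Upper Bound

**Proof of Lemma 1.** A white noise gives such a $J$, and so does the Jacobian of a full-rank sampler.

Conversely, suppose that $J$ is given. Its least singular value $s(y)$ is positive, continuous and $G$-invariant. By Whitney approximation, there is a smooth $J_1$ with $\|J_1(y)-J(y)\|<s(y)$ in operator norm. The average
$$J_2(y)=\frac1{|G|}\sum_{\kappa\in G}\kappa^{-1}J_1(\kappa y)$$
is equivariant and obeys the same bound, so it has rank $m$. Then $Q=(J_2J_2^\top)^{-1/2}J_2$ satisfies (2). ∎

For $e\ge1$, consider the Stiefel manifold
$$\mathrm{St}=\{Q\in\mathbb R^{m\times(m+e)}:QQ^\top=I\}\cong SO(m+e)/SO(e).$$
It is $(e-1)$-connected and simple. By Lemma 1, $M^*\le m+e$ if the bundle $Y\times_G\mathrm{St}\to Y/G$ has a section.

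**Lemma 2.** *Let $P\le G$ be a nontrivial 2-group, and let $Y_P\subset W$ be the set on which it acts freely. Let $h$ be the largest codimension of $W^H$ over elementary abelian $H\le P$. If $e\ge h$, then for every orthogonal action of $P$ on $\mathbb R^m$, the bundle $Y_P\times_P\mathrm{St}\to Y_P/P$ has a section.*

**Proof.** For a nontrivial 2-group, the poset of nontrivial elementary abelian subgroups is contractible. Indeed, if $C$ is central of order two, the relations $H\le HC\ge C$ give a contraction (Quillen, 1978).

Consider the complex of sheaves on $W$
$$0\to\mathbb Z_{Y_P}\to\mathbb Z_W\to\bigoplus_{H_1}\mathbb Z_{W^{H_1}}\to\bigoplus_{H_1<H_2}\mathbb Z_{W^{H_2}}\to\cdots.$$
Here constant sheaves are extended by zero, the sums run over chains of nontrivial elementary abelian subgroups of $P$, and the differentials are alternating sums of restrictions. At a point of $Y_P$, the stalk complex is the identity $\mathbb Z\to\mathbb Z$. At any other point, it is the augmented cochain complex of the above poset for the stabilizer. So the complex is exact.

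The compactly supported cohomology of a vector space lies in its top degree. Every $W^H$ above has dimension at least $d-h$, and $h\ge1$. The hypercohomology spectral sequence therefore gives $H^i_c(Y_P)=0$ for $i\le d-h$. By Poincaré duality, $H_j(Y_P)=0$ for $j\ge h$. Hence $H^j(Y_P;N)=0$ for $j>h$ and every abelian group $N$.

Now let $N$ be a $P$-module, and let $N'$ be the kernel of $\mathbb Z[P]\otimes N\to N$. For $j>h$,
$$H^j(Y_P/P;\mathbb Z[P]\otimes N)=H^j(Y_P;N)=0,$$
so $H^j(Y_P/P;N)$ injects into $H^{j+1}(Y_P/P;N')$. Descending induction from $j>d$ gives $H^j(Y_P/P;N)=0$ for all $j>h$ and all $P$-modules $N$.

The obstructions to a section lie in $H^{j+1}(Y_P/P;\pi_j\mathrm{St})$ with $j\ge e\ge h$, so they vanish. ∎

**Proof of Prop 1(1).** The dimension of $W^H$ is the number of $H$-orbits of coordinates, which is at least $d/|H|$. Thus $h\le\theta$ in Lemma 2, and the claim for 2-groups follows.

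In general, add a fixed coordinate to $V$ if necessary, so that its dimension $m'$ is even. The extra row of $Q$ is deleted at the end. Let $e$ be the least odd integer greater than $\theta$. Then $m'+e\le m+\theta+3$, and $2e-1\ge d$ because $\theta\ge d/2$.

The base $B=Y/G$ is semialgebraic, so it has the homotopy type of a finite complex of dimension at most $d$. By Fact 1, it suffices to show that the Euler class $o\in\mathcal H(B)$ of the Stiefel bundle is zero.

*After inverting 2* (compare Sjerve, 1968). The fibre $SO(m'+e)/SO(e)$ is an iterated bundle built from the unit tangent bundles of the even-dimensional spheres $S^{e+1},S^{e+3},\dots$. These are $\mathbb Z[\frac12]$-homology spheres of dimension at least $2e+1>d$. So, after inverting $2$, the fibres of $\mathcal E$ have no homotopy in degrees at most $d$. Induction over the cells of $B$ gives $\mathcal H(B)\otimes\mathbb Z[\frac12]=0$.

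*At the prime 2.* Let $P$ be a Sylow 2-subgroup. The covering $\pi:Y/P\to B$ has odd degree. Since $Y\subset Y_P$, Lemma 2 gives $\pi^*o=0$. The diagonal and sum maps
$$\mathcal E\to\pi_*\pi^*\mathcal E\to\mathcal E$$
compose to multiplication by $[G:P]$ on each fibre. By induction over cells, the composite induces an automorphism of $\mathcal H(B)\otimes\mathbb Z_{(2)}$. It factors through $\pi^*$, so $o$ vanishes in this localization.

Thus $o$ is killed both by a power of two and by an odd integer, and $o=0$. ∎

### A.3 A Polynomial Lemma

The logarithmic error originates in the next lemma. Its proof adapts the Wronskian argument for the Mason–Stothers theorem (Stothers, 1981) to coefficients modulo a power of two.

**Lemma 3.** *Let $k,L,c,\nu$ be positive integers with $3c\le\min(k,L)$ and $k+L\le2^{\nu+1}$. Put $s=t(t-w)$. In $\mathbb Z_{(2)}[t,w]$,*
$$t^{2L+k}\in(w^k,s^L),\tag{3}$$
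$$2^\nu w^{k-c}s^{L-c}\in(t^{2L+k-6c},\,w^k,\,s^L).\tag{4}$$

**Proof.** The graded ring $D=\mathbb Z_{(2)}[t,w]/(w^k,s^L)$ is free on the monomials $t^\alpha w^\beta$ with $\alpha<2L$ and $\beta<k$. Its top degree is $2L+k-2$, which proves (3).

Put $j=3c-2$ and $K=2L+k-2-2j=2L+k-6c+2$. The components $D_j$ and $D_{K+j}$ both have rank $j+1$, and $w^{k-c}s^{L-c}$ has degree $K+j$. It suffices to show that $2^\nu$ kills the cokernel of $t^K:D_j\to D_{K+j}$.

Suppose that it does not. By the Smith normal form, there is a form $f$ of degree $j$, nonzero modulo $2$, with $t^Kf\in2^{\nu+1}D$. Over $\Lambda=\mathbb Z/2^{\nu+1}$, we then have a homogeneous identity $t^Kf=gs^L+hw^k$.

Set $w=1$. Since $K>L$, the polynomial $h$ is divisible by $t^L$. Dividing by $t^L$ gives
$$a=b+\rho,\qquad a=t^{K-L}f,\qquad b=(t-1)^Lg,$$
where
$$\deg\rho\le L-2-j,\qquad \deg a,\ \deg b\le L+k-2-j.$$

The Wronskian $b'\rho-b\rho'=a'\rho-a\rho'$ is divisible by $(t-1)^{L-1}$ and by $t^{K-L-1}$. These are comaximal, so it is divisible by their product, which is monic of degree $K-2$. Its degree is at most $2L+k-5-2j=K-3$. Hence it is zero.

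Let bars denote reduction modulo $2$. If $\bar\rho=0$, then $(t-1)^L$ divides $\bar f\ne0$, contradicting $j<L$. If $\bar b=0$, then $t^{K-L}$ divides $\bar\rho\ne0$, contradicting $K-L>L-2-j$. So both are nonzero.

Put $u=t-1$. Then $\rho$ is a unit of the Laurent series ring $\Lambda((u))$, and $\phi=b/\rho=\sum_i\phi_iu^i$ has derivative zero. Let $i$ be the order of $\bar\phi$ at $u=0$. The degree bounds give
$$0<L-(L-2-j)\le i\le\deg b<2^{\nu+1}.$$
But $\phi_i$ is odd and $i\phi_i=0$ in $\Lambda$, so $2^{\nu+1}$ divides $i$. This is a contradiction. ∎

### A.4 Bordism Classes of Products of Spheres

Let $A=E\times\{\pm1\}$ with $E=(\mathbb Z/2)^r$, and put $q=r+1$. Choose a basis $\chi_1,\dots,\chi_r$ of the characters of $E$. Let $\chi_q=\sigma$ be the projection to $\{\pm1\}$. Write $\Gamma_j$ for the group generated by $\chi_1,\dots,\chi_j$, with $\Gamma_0=\{1\}$.

For nonnegative multiplicities $\mathbf a=(a_\chi)_{\chi\ne1}$, define the product of unit spheres
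$$X(\mathbf a)=\prod_{j=1}^q S\Big(\bigoplus_{\chi\in\Gamma_j\setminus\Gamma_{j-1}}\mathbb C_\chi^{\,a_\chi}\Big).$$
The action of $A$ on it is free. Indeed, if $j$ is the least index with $\chi_j(\kappa)=-1$, then $\kappa$ acts antipodally on the $j$th sphere.

The ambient complex representations give $X(\mathbf a)/A$ a stable complex structure, and hence a class $[\mathbf a]\in BP_*(BA)$. This class is zero if one of the spheres is empty.

The ring $R=BP^*(BA)$ acts on $BP_*(BA)$ by cap product. Let $x_\chi\in R$ be the Euler class of $\mathbb C_\chi$, so that
$$x_{\chi\psi}=x_\chi\boxplus x_\psi,\qquad [2](x_\chi)=0.$$
Let $I$ be the ideal generated by the $x_\chi$. Homogeneous power series converge on $I$, and the degree-zero elements of $1+I$ are units.

A coordinate of $\mathbb C_\chi^{a_\chi}$ defines a section, transverse to zero, of the line bundle of $\chi$ over $X(\mathbf a)/A$. Taking its zero set gives
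$$x_\chi[\mathbf a]=\pm[\mathbf a-\mathbf 1_\chi]\qquad(a_\chi\ge1).\tag{5}$$

Put $\delta=\prod_{\chi\ne1}x_\chi$, and let $\mathcal N$ be the ideal of elements of $R$ killed by some power of $\delta$. By (5), each $[\mathbf a]$ is divisible by every power of $\delta$. Therefore **$\mathcal N$ annihilates every $[\mathbf a]$.** Finally, define
$$w_j=\prod_{\chi\in\Gamma_j\setminus\Gamma_{j-1}}x_\chi\quad(1\le j\le r),\qquad t_j=\prod_{\chi\in\Gamma_j}x_{\sigma\chi}\quad(0\le j\le r).$$

The following identities are modelled on level structures and isogenies of formal groups (Drinfeld, 1974; Lubin, 1967).

**Lemma 4.** *Modulo $\mathcal N$:*

1. *$2\equiv-\eta\delta$, where $\eta$ is congruent modulo $I$ to the coefficient of $\tau^{2^q}$ in $[2](\tau)$.*
2. *For $1\le j\le r$, the element $t_j$ is a unit multiple of $t_{j-1}(t_{j-1}-w_j)$.*

**Proof.** Since $x_\chi=x_\psi\boxplus x_{\chi\psi}$, the difference $x_\chi-x_\psi$ is a unit multiple of $x_{\chi\psi}$.

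Suppose that a homogeneous $f\in R[[\tau]]$ vanishes at $x_\chi$ for all $\chi$ in a set $\Omega$. Repeated division by linear factors gives
$$f(\tau)=H(\tau)\prod_{\chi\in\Omega}(\tau-x_\chi)+\rho(\tau),\qquad\deg\rho<|\Omega|.\tag{6}$$
The polynomial $\rho$ vanishes at the same points, so their Vandermonde determinant kills its coefficients. That determinant divides a power of $\delta$. Thus the coefficients of $\rho$ lie in $\mathcal N$. Reducing (6) modulo $I$ shows that $H(0)$ is congruent to the coefficient of $\tau^{|\Omega|}$ in $f$.

For the first claim, take $f=[2](\tau)$ and $\Omega=\Gamma_q$. The trivial character has Euler class zero, so comparing linear coefficients in (6) gives $2\equiv-H(0)\delta$.

For the second claim, take
$$f(\tau)=\prod_{\chi\in\Gamma_{j-1}}(\tau\boxplus x_\chi)-w_j,\qquad\Omega=\chi_j\Gamma_{j-1}.$$
This series vanishes at the required points, and $H(0)\in1+I$. Evaluating (6) at $x_\sigma$ shows that $t_{j-1}-w_j$ is, modulo $\mathcal N$, a unit multiple of $\prod_{\psi\in\Omega}x_{\sigma\psi}$. Multiplying by $t_{j-1}$ finishes the proof. ∎

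**Lemma 5.** *If $a_\chi\ge c\ge1$ for all $\chi\ne1$, then $2^{c-1}[\mathbf a]\ne0$.*

**Proof.** By Lemma 4 and (5), we have $2^{c-1}[\mathbf a]=\pm\eta^{c-1}[\mathbf a']$, where $a'_\chi=a_\chi-c+1\ge1$. Multiply by further Euler classes until only one copy of each of $\chi_1,\dots,\chi_q$ remains. The result is $\pm\eta^{c-1}\gamma_q$.

By (5), each $x_{\chi_j}$ kills $\gamma_q$, and these classes generate $I$. By Fact 2, the result therefore equals $v_q^{c-1}\gamma_q$, which is nonzero. ∎

### A.5 The Lower Bound

Write $X_{k,\ell}$ for the space $X(\mathbf a)$ with $a_\chi=k$ on $\Gamma_r\setminus\{1\}$ and $a_\chi=\ell$ on $\sigma\Gamma_r$. Its dimension is $2L_0-q$, where
$$L_0=2^r\ell+(2^r-1)k.$$

**Proposition 4.** *Let $1\le k\le\ell$. Put $\nu=\lfloor\log_2L_0\rfloor$ and $\Delta=6^r(r\nu+1)$, and assume $\Delta\le2k$. If a continuous map $\Psi:X_{k,\ell}\to\mathbb R^M\setminus\{0\}$ is $E$-invariant and odd in the last sphere, then*
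$$M>2(L_0-\Delta).$$

**Proof.** Suppose that $M\le2(L_0-\Delta)$. Let $\zeta$ be the class of $X_{k,\ell}$, and let $\mathcal J\subset R$ be its annihilator. The ideal $\mathcal J$ contains $\mathcal N$. By (5), it also contains $w_1^k,\dots,w_r^k$ and $t_r^\ell$.

Padding $\Psi$ with zeros gives a nowhere vanishing section of the bundle associated with $\mathbb C_\sigma^{L_0-\Delta}$ over $X_{k,\ell}/A$. The Euler class of that bundle vanishes, so
$$t_0^{L_0-\Delta}\in\mathcal J.\tag{7}$$

Define $L_r=\ell$ and $L_{j-1}=2L_j+k$, which agrees with the value of $L_0$ above. Put $c_j=6^{r-j}(r\nu+1)$, so that $c_0=\Delta$. For $j\ge1$,
$$3c_j\le\Delta/2\le k\le L_j,\qquad k+L_j\le L_0<2^{\nu+1}.$$
We may therefore apply Lemma 3 with $L=L_j$ and $c=c_j$, substituting $t=t_{j-1}$ and $w=w_j$. By Lemma 4, $s$ becomes a unit multiple of $t_j$ modulo $\mathcal J$.

First, (3) and descending induction show that $t_j^{L_j}\in\mathcal J$ for every $j$. Then (4) gives
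$$2^\nu w_j^{k-c_j}\,t_j^{L_j-c_j}\in\big(t_{j-1}^{L_{j-1}-c_{j-1}}\big)+\mathcal J.$$
Starting from (7) and using this for $j=1,\dots,r$, we obtain
$$2^{r\nu}\,w_1^{k-c_1}\cdots w_r^{k-c_r}\,t_r^{\ell-c_r}\in\mathcal J.$$
By (5), this says that $2^{r\nu}[\mathbf a]=0$ for some $\mathbf a$ whose entries are all at least $c_r=r\nu+1$. That contradicts Lemma 5. ∎

**Proof of Prop 1(2).** A nondegenerate sampler supplies a continuous map $Z:Y\times V\to\mathbb R^M$ that is $G$-invariant and injective in its second argument. Under noise inversion, this is the given map. Under full rank, take $Z(y,x)=J(y)^\top x$. In particular, $M\ge m$ by invariance of domain.

Put $k=\lfloor d/2^{r+1}\rfloor$ and $\ell=\lfloor m/2^{r+1}\rfloor$. Then
$$m+\theta-2^{r+2}\le2L_0\le2m.$$
If $k=0$ or $\Delta>2k$, then $d=O_r(\log m)$, and the bound $M\ge m$ already proves the claim. Assume otherwise.

Because $E$ permutes the coordinates freely, each real character of $E$ occurs at least $2k$ times in $W$ and at least $2\ell$ times in $V$. Let $\{\pm1\}$ act trivially on $W$ and by scalars on $V$. We can then place the first $r$ spheres of $X_{k,\ell}$ equivariantly in orthogonal subspaces of $W$, and the last sphere in $V$.

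For a point $u=(u_1,\dots,u_r)$ of the first $r$ spheres, put
$$y(u)=y_0+\varepsilon(u_1+\dots+u_r).$$
For small $\varepsilon>0$, no element outside $E$ fixes any $y(u)$, since no such element fixes $y_0$. For $\kappa\in E\setminus\{1\}$, we have $\kappa y(u)=y(\kappa u)\ne y(u)$. Hence $y(u)\in Y$.

The map
$$\Psi(u,v)=Z(y(u),v)-Z(y(u),-v)$$
is continuous, nowhere zero, $E$-invariant and odd in $v$. Prop 4 gives
$$M>2(L_0-\Delta)\ge m+\theta-2^{r+2}-2\cdot6^r(r\log_2m+1).\qquad∎$$

In the numerical example of Sec 4, we have $r=2$, $k=\ell=1536$, $L_0=10{,}752$, $\nu=13$ and $\Delta=972$. These values give $M>19{,}560$.

### A.6 Flips and Diffusion Samplers

**Proof of Prop 2.** The quotient $Y/G$ deformation retracts onto $\mathbb{RP}^{k-1}$. There, the bundle $Y\times_GW$ is
$$\mathbb R^{d-k}\oplus k\xi\ \cong\ \mathbb R^{d-k+1}\oplus T\mathbb{RP}^{k-1},$$
where $\xi$ is the tautological line bundle.

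By Lemma 1, $M^*\le d+e$ exactly when this bundle has a complement of rank $e$ in a trivial bundle. A stably trivial bundle whose rank exceeds the dimension of its base is trivial. So the condition is that $T\mathbb{RP}^{k-1}$ has a stable inverse of rank $e$. For $e\ge1$, Hirsch (1959) shows that this holds exactly when $\mathbb{RP}^{k-1}$ immerses in $\mathbb R^{k-1+e}$.

For $e=0$, the condition says that $k\xi$ is trivial. A trivialization yields a continuous map $\mu:\mathbb R^k\times\mathbb R^k\to\mathbb R^k$ with $\mu(\alpha u,\beta v)=\alpha\beta\mu(u,v)$ for real $\alpha,\beta$, and with $\mu(u,v)\ne0$ for $u,v\ne0$. By Adams (1960), this forces $k\in\{1,2,4,8\}$; see Farber et al. (2003, Lemma 9). In those four cases, multiplication in $\mathbb R$, $\mathbb C$, $\mathbb H$ or $\mathbb O$ trivializes $k\xi$. ∎

**Proof of Prop 3.** For the first part, set $(\epsilon_1,\dots,\epsilon_n)=Q(y)z$ with $Q$ from Prop 1. By (2), these vectors are independent standard Gaussians for each $y$, so the law of the trajectory is unchanged. Continuity and equivariance follow by induction along (1).

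For the second part, Prop 1 shows that $F$ has neither nondegeneracy property. Suppose that every $F(y,\cdot)$ were bijective. By invariance of domain, $(y,z)\mapsto(y,F(y,z))$ would be a homeomorphism, and its inverse would provide noise inversion. So some $F(y,\cdot)$ is not bijective.

If $F$ is $C^1$, the failure of full rank makes $D_zF(y,0)$ singular for some $y$. The ball of radius $\varepsilon$ about the zero seed has probability of order $\varepsilon^m$, while its image under $F(y,\cdot)$ has volume $o(\varepsilon^m)$. The output therefore has no locally bounded density. ∎

## B LIMITATIONS

For groups of odd order, the argument of Appx A.2, with $P$ trivial and $e$ the least odd integer above $d/2$, gives $M^*\le nd+d/2+3$. We have not determined the optimal coefficient in that case.

On grids of odd side, some pixels lie on symmetry axes. If $E$ acts freely on all but $b$ coordinates, the proof of the lower bound applies to the remaining ones and loses at most a further $(n+1)b$.

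The lower bound concerns all inputs in $Y$, although its proof uses only a compact set near one symmetric image. A sampler restricted to a smaller set of inputs may need less noise. If only the final image must be equivariant, and not the whole trajectory, we obtain only the bound for $n=1$.

Finally, the general upper bound comes from obstruction theory and does not control computational cost or Lipschitz constants. We give an explicit construction only for flips.
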